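# Learning from Biased Data: How Many Moments, and for Which Biases?

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner observes $n$ draws from a source distribution and $d$ exact moments of a target distribution. The density ratio belongs, up to a constant, to a known class $\mathcal G$. We determine what can be guaranteed for all sources at once, with no identification assumption, when the moments are chosen as well as possible. Over $p$-parameter classes that are $s$-smooth in the parameter, the minimax excess risk is, up to logarithms, $n^{-1/2}+d^{-s/p}$ for fixed moments and

$$n^{-1/2}+(nd)^{-s/(2s+p)}+n^{-1/4}d^{-s/(2p)}$$

for randomly designed moments. We also characterize the classes, parametric or not, that can be corrected at all. For links bounded away from zero and infinity, fixed moments succeed exactly on totally bounded classes. Random moments succeed exactly on classes that are uniformly approximable by balls of bounded-kernel Hilbert spaces. Matching random kernel features therefore succeeds whenever any method based on moments does.

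## 1. Introduction

Risk minimization asks for a parameter $\theta\in\Theta$ whose risk $\mathcal R_Q(\theta)=\mathbb E_Q\,\ell(Z,\theta)$ is small under a target law $Q$. Often the training points come from another law $P$, and all that is known about $Q$ is a vector of averages $\mathbb E_Q\,m(Z)\in\mathbb R^d$, such as a statistical agency might publish. Bertail et al. (2021) study this problem when $dQ/dP$ lies in a $p$-parameter family. Their Rw-ERM algorithm fits the parameter by matching moments, as in survey calibration (Deville and Särndal, 1992), and then minimizes the reweighted empirical risk. Its excess risk is $O(n^{-1/2})$, as for an unbiased sample.

That guarantee assumes that the moment criterion has a unique zero and grows linearly near it. Both conditions involve the unknown source. Later work also takes the moments as given: Cortes-Gomez et al. (2023) bound partially identified quantities, and Cheshire and Clémençon (2026) treat a bandit version. Kernel mean matching (Huang et al., 2007; Yu and Szepesvári, 2012) handles nonparametric ratios, but uses a target sample.

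Two basic questions remain. How many moments make a biased sample as good as an unbiased one, whatever the source? And which classes of biases can be corrected by moments at all? The second bears on both problems that Bertail et al. leave open, the choice of the class and the nonparametric extension.

Theorem 1 answers the first question, in the worst case over smooth parametric classes and up to logarithms. The unbiased rate requires about $n^{p/(2s)}$ moments. With fewer fixed moments, the error does not vanish as the source sample grows. With random moments it does, and source observations can be traded against moments. When $s\le p/2$, the resulting rate is that of $p$-dimensional nonparametric regression with $nd$ observations. When $s>p/2$, a different obstruction appears, which limits polylogarithmically many moments to the rate $n^{-1/4}$. Theorem 2 answers the second question with necessary and sufficient conditions.

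The main difficulty lies in the lower bounds. The moments are exact real numbers, the moment functions may be unbounded, and the hard instance must be chosen before the random design is drawn. Such designs are powerful: on a finite space, polylogarithmically many random moments yield an approximate draw from $Q$ (Monemizadeh and Woodruff, 2010). Lower bounds for noisy statistical queries therefore do not apply.

Section 2 sets up the problem, Section 3 gives the algorithm and the theorems, and Section 4 illustrates them. Complete proofs follow the conclusion in Section 5.

## 2. Theoretical Framework

We write $Pf=\int f\,dP$. The sample $Z_1,\dots,Z_n$ is i.i.d. from $P$ on a measurable space $\mathcal Z$. Its empirical law is $P_n$, and $\|f\|_n^2=P_nf^2$. Total variation distance is denoted by $\mathrm{TV}$. Throughout, $B\ge2$, $D=d+1$ and $L=\log(3nd)$. Positive constants $c,C$ depend only on $B$ and on the parameters $p,s$ below.

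**Assumption 1.** (Selection model) *The known class $\mathcal G$ consists of measurable links $g:\mathcal Z\to[0,B]$. The target is $Q=wP$, where $w=g/Pg$ for some $g\in\mathcal G$ with $Pg\ge1$.*

Thus $w$ belongs to $\mathcal W=\{ag:\ g\in\mathcal G,\ 1/B\le a\le1\}$. Bertail et al. consider the case $Pg=1$.

**Designed moments.** A *design* of size $d$ is a map $m:\mathcal Z\to\mathbb R^d$ that depends, jointly measurably, on a random seed. It is *fixed* if it ignores the seed. We require only that it be almost surely integrable under each possible target, and we put $\bar m=(1,m)$.

An *instance* consists of $P$, $g$ and a loss $\ell:\mathcal Z\times\Theta\to[0,1]$. The design may depend on $\mathcal G,n,d$, but not on the instance. The learner receives the seed, the loss, the sample and the exact vector $Qm$. Define

$$\mathcal E_{\rm ran}(\mathcal G;n,d)=\inf_{\text{design, learner}}\ \sup_{\text{instances with }|\Theta|=2}\ \mathbb E\Big[\mathcal R_Q(\hat\theta)-\min_\theta\mathcal R_Q(\theta)\Big].$$

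Define $\mathcal E_{\rm fix}$ in the same way with fixed designs.

**Remark 1.** (Role of the task) Taking $|\Theta|=2$ isolates the cost of the bias. Our upper bounds extend to every task through (2) below. Our lower bounds also hold for a task known to the designer, namely choosing between the two constant classifiers, when links and moments involve only the covariates. It suffices to give the label the conditional mean $(1+f-t)/2$, with $f,t$ as in the proofs.

We consider two kinds of classes.

**Assumption 2.** (Smooth parametric link) *Let $s>0$ and $\mathcal G=\{g(\cdot,\alpha):\alpha\in[0,1]^p\}$. For every $z$, the derivatives of $g(z,\cdot)$ up to order $\lceil s\rceil-1$ are bounded by $B$. Those of top order are Hölder with exponent $s+1-\lceil s\rceil$ and constant $B$.*

The case $s=1$ is the Lipschitz assumption of Bertail et al.

**Assumption 3.** (General link with overlap) *The links take values in $[1,B]$. Each is a pointwise limit of a sequence from one countable subclass of $\mathcal G$.*

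Call $\mathcal G$ *kernel-approximable* if for every $\varepsilon>0$ there are $R<\infty$ and a measurable map $\varphi$ from $\mathcal Z$ to the unit ball of $\ell_2$ such that every $g\in\mathcal G$ satisfies

$$\|g-\langle a,\varphi\rangle\|_\infty\le\varepsilon\quad\text{for some }\|a\|\le R.\tag{1}$$

**Remark 2.** (Comparison with existing works) Random moments are the basis of compressive learning (Gribonval et al., 2021). Wieck-Sosa and Shalizi (2026) show that $2p+1$ of them identify fully specified analytic models. Hunt and Kaloshin (1999) show that generic projections of a $p$-dimensional subset of Hilbert space have Hölder inverses, with worst-case exponent approaching $2/(2+p)$. This is a geometric precursor of our second term. None of these works has an unknown source. Theorem 2 is in the spirit of the margin characterization of non-interactive private learning (Daniely and Feldman, 2019) and of the equivalence between sketching and embedding (Andoni et al., 2015), which concern different problems.

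## 3. Transfer Learning with Designed Moments

### 3.1. A Two-Stage Procedure

We keep the two stages of Rw-ERM: estimate $w$ by some $\hat w$, then let $\hat\theta$ minimize $P_n[\hat w\,\ell(\cdot,\theta)]$. The excess risk is at most $2\|\hat w-w\|_n+2\sup_\theta|(P_n-P)[w\ell(\cdot,\theta)]|$. Symmetrization and contraction give

$$\mathbb E\,\mathcal R_Q(\hat\theta)-\inf_\theta\mathcal R_Q(\theta)\le2\,\mathbb E\|\hat w-w\|_n+4B\,\mathfrak R_n.\tag{2}$$

Here $\mathfrak R_n=\mathbb E\sup_\theta|n^{-1}\sum_i\sigma_i\ell(Z_i,\theta)|$ is the Rademacher complexity, which is at most $2/\sqrt n$ when $|\Theta|=2$.

Under Assumption 2, the design comes from a multiscale expansion in the parameter.

**Lemma 1.** *Let $0\le J_0\le J$ be integers. There are a space $V$ of bounded measurable functions with $\dim V\le C2^{J_0p}$, and a finite-dimensional measurable map $\varphi$ with $\|\varphi\|\le1$, with the following property. Each $v\in\mathcal W$ is uniformly within $C2^{-Js}$ of a function $\bar v=v^\circ+\langle a_v,\varphi\rangle$, where $v^\circ\in V$ and*

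$$\|a_v\|\le R:=C(J-J_0)\max\{2^{J_0(p/2-s)},\,2^{J(p/2-s)}\}.$$

Take the largest $J_0$ for which the bound on $\dim V$ is at most $d/2$. Fix a $1/n$-net $\mathcal W_0\subset\mathcal W$ in the sup norm, with $\log|\mathcal W_0|\le CL$. Put

$$\zeta=\sqrt{L/n},\qquad \rho=2^{-Js}+\zeta+R\sqrt{L/d}.$$

> **Weighted ERM with designed moments**
>
> **Design.** Draw a matrix $S$ with $\lfloor d/2\rfloor$ rows and i.i.d. $\mathcal N(0,1/\lfloor d/2\rfloor)$ entries. Publish the target means of $S\varphi$ and of a basis of $V$. These determine $Q\tilde v$ for each function $\tilde v=v^\circ+\langle Sa_v,S\varphi\rangle$.
>
> **1. Weights.** Let $\hat w$ minimize over $\mathcal W_0$ the criterion
> $$\Psi(v)=\big\|Q[S\varphi]-P_n[vS\varphi]\big\|+\max_{v'\in\mathcal W_0}\frac{\big|Q[\tilde v-\tilde v']-P_n[v(\tilde v-\tilde v')]\big|}{\|v-v'\|_n+\rho}.$$
>
> **2. Learning.** Let $\hat\theta$ minimize $P_n[\hat w\,\ell(\cdot,\theta)]$.

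Coarse scales are published exactly and fine scales are compressed. When $J=J_0$, there is no $\varphi$ and the design is fixed.

### 3.2. Main Results: Minimax Rates and Correctable Classes

**Proposition 1.** *Suppose Assumptions 1 and 2 hold, and either $d\ge CL$ or $J=J_0$. For every instance, with probability at least $1-1/n$,*

$$\|\hat w-w\|_n\le C\big(2^{-Js}+\zeta+(RL)^{1/2}(nd)^{-1/4}\big).$$

With the right choice of $J$, this bound is optimal up to logarithms. Let

$$r(n,d)=n^{-1/2}+(nd)^{-s/(2s+p)}+n^{-1/4}d^{-s/(2p)}.$$

**Theorem 1.** *Let $p\ge1$ and $s>0$. Every class satisfying Assumption 2 has*

$$\mathcal E_{\rm fix}\le C\big(d^{-s/p}+\sqrt{L/n}\big),\qquad \mathcal E_{\rm ran}\le CL\,r(n,d)\quad\text{if }d\ge CL.$$

*Conversely, there is one class satisfying Assumption 2 such that, for all $n,d\ge1$,*

$$\mathcal E_{\rm fix}\ge c\big(d^{-s/p}+n^{-1/2}\big),\qquad \mathcal E_{\rm ran}\ge cL^{-(p+s)/(2p)}\,r(n,d).$$

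*For $p\ge2$, the lower bounds hold even if instances must satisfy $Pg=1$.*

The second theorem needs no parametrization.

**Theorem 2.** *Suppose Assumption 3 holds.*

*(i) $\inf_{n,d}\mathcal E_{\rm fix}(\mathcal G;n,d)=0$ if and only if $\mathcal G$ is totally bounded in the sup norm.*

*(ii) $\inf_{n,d}\mathcal E_{\rm ran}(\mathcal G;n,d)=0$ if and only if $\mathcal G$ is kernel-approximable.*

*In case (ii), take $\varepsilon,\varphi,R$ as in (1), and let $m_l=d^{-1/2}\sum_j\xi_{lj}\varphi_j$ with i.i.d. standard Gaussian $\xi_{lj}$. Let $\hat w$ minimize the original Rw-ERM criterion $\|P_n[v\bar m]-Q\bar m\|$ over $\mathcal W$, to within $n^{-1/2}$. Then*

$$\mathbb E\|\hat w-w\|_n^2\le2B\varepsilon+CR\,(n^{-1/2}+d^{-1/4}).\tag{3}$$

## 4. Illustrations

**Trading observations for moments.** For an accuracy $\varepsilon$ above $n^{-1/2}$, Theorem 1 gives the following worst-case numbers of moments, up to logarithms.

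| Design | Moments needed |
|---|---|
| Fixed | $\varepsilon^{-p/s}$ |
| Random, $s\le p/2$ | $1+\varepsilon^{-p/s}/(n\varepsilon^2)$ |
| Random, $s\ge p/2$ | $1+\varepsilon^{-p/s}/(n\varepsilon^2)^{p/(2s)}$ |

**Lipschitz models.** In the setting of Bertail et al. with $p\ge2$, the rate is $n^{-1/2}+(nd)^{-1/(p+2)}$. So for some Lipschitz models, no finite choice of moments makes the constants of their theorem uniform over sources.

**A class that needs randomization.** Consider the links $F(\langle\alpha,z\rangle)$, with $z,\alpha$ in the unit ball of $\ell_2$ and $F:[-1,1]\to[1,B]$ an unknown 1-Lipschitz function. Polynomial approximation of $F$ shows that this class is kernel-approximable. It is not totally bounded. Random moments correct it, and fixed moments cannot.

**A class that cannot be corrected.** The links $1+\mathbf 1\{z\ge t\}$ on $\mathbb R$ come from sets of VC dimension one. Thresholds on $K$ points can be realized by halfspaces only with margin $O(1/\log K)$ (Forster et al., 2003), so (1) fails for $\varepsilon=1/4$. No number of moments and observations corrects monotone selection uniformly over sources.

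## 5. Conclusion

Correcting a biased sample at the unbiased rate, for every source, can require polynomially many moments even in a parametric model. Randomization allows source data to replace moments, and kernel approximability marks its exact reach. The rates in Theorem 1 are worst-case over models, and particular families can be much easier. We have not determined the logarithmic factors, the rate for $d\ll\log n$, or whether the search over $\mathcal W_0$ can be avoided.

## Technical Proofs

### Proof of Lemma 1 and Proposition 1

Let $T_jg(z,\alpha)$ be the Taylor polynomial of $g(z,\cdot)$ of degree $\lceil s\rceil-1$, expanded at the centre of the dyadic cube of side $2^{-j}$ containing $\alpha$. Then $|g-T_jg|\le C2^{-js}$. Let $V$ be the span of the Taylor coefficients at level $J_0$.

On a cube $I$ of level $j$, write $T_jg-T_{j-1}g=\sum_\beta c_{I,\beta}(z)t^\beta$, where $t\in[0,1]^p$ is the rescaled position of $\alpha$ in $I$. This polynomial is bounded by $C2^{-js}$, hence so are its coefficients, up to a constant. For $J_0<j\le J$, give $\varphi$ the coordinates $c_{I,\beta}/b_j$, where $b_j=C(J-J_0)^{1/2}2^{j(p/2-s)}$. Then $\|\varphi\|\le1$. Moreover $T_Jg-T_{J_0}g=\langle a,\varphi\rangle$, where $a$ has $O(1)$ nonzero entries at level $j$, each at most $b_j$. This proves Lemma 1.

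For the proposition, let $w_0\in\mathcal W_0$ be within $1/n$ of $w$. Put

$$b=Q\varphi-P_n[w_0\varphi],\qquad\mu_v=P_n[(w_0-v)\varphi],\qquad u_v=\bar w_0-\bar v.$$

Apply the bounded differences inequality to $\|b\|$, and Bernstein's inequality to $wu_v$ and $u_v^2$. With probability at least $1-1/(2n)$, for all $v\in\mathcal W_0$,

$$\|b\|\le C\zeta,\qquad|Qu_v-P_n[w_0u_v]|\le C\zeta(\|u_v\|_n+\zeta)\le C\zeta(\|w_0-v\|_n+\rho).\tag{4}$$

Condition on the sample. By the Johnson–Lindenstrauss lemma, with probability at least $1-1/(2n)$, all pairs $x,x'$ among the vectors $b,\mu_v,a_v$ satisfy

$$|\langle Sx,Sx'\rangle-\langle x,x'\rangle|\le C\sqrt{L/d}\,\|x\|\|x'\|\le\tfrac12\|x\|\|x'\|.\tag{5}$$

This step is not needed when $J=J_0$.

Replacing $u_v$ by $\tilde w_0-\tilde v$ in (4) adds $\langle Sa,Sb\rangle-\langle a,b\rangle$, where $a=a_{w_0}-a_v$. By (5), this is at most $C\zeta\rho$ in absolute value. Therefore $\Psi(\hat w)\le\Psi(w_0)\le C\zeta$.

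Now take $v=\hat w$ and $e=\|w_0-v\|_n$. Comparing the first terms of $\Psi(v)$ and $\Psi(w_0)$ gives $\|S\mu_v\|\le C\zeta$, so $\|\mu_v\|\le C\zeta$. Comparing the second terms gives

$$P_n[(w_0-v)(\tilde w_0-\tilde v)]\le C\zeta(e+\rho).$$

By Lemma 1 and (5), the left side is at least $e^2-C2^{-Js}e-C\rho\|\mu_v\|$. Hence $e^2\le C(2^{-Js}+\zeta)e+C\zeta\rho$, which gives the claim. ∎

### Tools for the lower bounds

A *threshold task* $(f,t)$ has losses $\ell(z,0)=f(z)$ and $\ell(z,1)=t$. Each lower bound draws a fair bit $H$ and an instance with such a task, independently of the seed. This prior has *gap* $\Delta$ if $(2H-1)(Qf-t)\ge\Delta$ with probability at least $0.99$. Viewing $\hat\theta$ as a test of $H$ gives the following principle.

**(T)** *If the prior has gap $\Delta$, and every test of $H$ from the learner's data errs with probability at least $1/20$, then the worst-case expected excess risk is at least $\Delta/25$.*

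We often specify the target and the link, so that $P\propto Q/g$. The integral of $\bar m$ against any positive multiple of $Q$ determines $Qm$.

**Lemma 2.** (Embedding) *There is $c_0\in(0,1)$ with the following property. For $j\le N$ and $a\in[0,1]$, let $F_j(z,a)=F_j^0(z)+aF_j^1(z)$, where $F_j^0,F_j^1$ are measurable and bounded by $\tau_0=c_0N^{-s/p}$. Then some class satisfying Assumption 2, with values in $[1,2]$, contains a constant and a multiple of each $e^{F_j(\cdot,a)}$. If $p\ge2$, some class satisfying Assumption 2 contains $1$ and every $e^{F_j(\cdot,a)}/Pe^{F_j(\cdot,a)}$, for all $P$.*

*Proof.* Take $N$ disjoint cubes in $[0,1]^p$ with side of order $N^{-1/p}$. Let $\chi_j$ be rescalings of one smooth bump, each supported inside its cube and equal to one on a central subcube. Let $a_j(\alpha)$ be the first coordinate, rescaled to range over $[0,1]$ on that subcube. Put

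$$g(z,\alpha)=\tfrac32\exp\Big(\sum_j\chi_j(\alpha)F_j(z,a_j(\alpha))\Big).$$

The exponent has $C^s$ norm at most $Cc_0$, so a small $c_0$ suffices. If $p\ge2$, drop the factor $3/2$ and use the second coordinate to add to $F_j$ any constant in $[-2\tau_0,2\tau_0]$. ∎

The next lemma shows that a small contamination reduces exact moments to a short message. Rounding arguments for sketches go back to Do Ba et al. (2010). Here the contamination is drawn without knowledge of the design.

**Lemma 3.** (Rounding) *Let $v_1,\dots,v_T$ be i.i.d. in $\mathbb R^D$, let $U_j$ be independent and uniform on $[0,1]$, and let $\eta,\delta\in(0,1)$. There are a set $A$ and a map $q:\mathbb R^D\to\mathbb R^D$, both determined by the $v_j$, such that:*

1. *An independent copy $v_0$ of $v_1$ lies in $A$ with probability at least $1-D/T$.*
2. *The map $q$ takes at most $(3D^2/(\eta\delta))^D$ values.*
3. *Given the $v_j$, for each $v\in A$, the laws of $v+\eta\sum_jU_jv_j$ and $q(v)+\eta\sum_jU_jv_j$ are within $\delta$ in total variation.*

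*Proof.* Any finite family of vectors contains a basis of its span with maximal volume. By Cramer's rule, every member has coordinates in $[-1,1]$ in that basis. Choose such a basis $(v_j)_{j\in I}$ among $v_1,\dots,v_T$, and let $A=\{\sum_{j\in I}c_jv_j:|c_j|\le D\}$.

Among $v_0,\dots,v_T$, all but at most $D$ are combinations of at most $D$ others with coefficients in $[-1,1]$. If $v_0$ is such a combination, it lies in $A$. Exchangeability proves the first claim.

Let $q$ round each $c_j$ towards zero to a multiple of $\eta\delta/D$, and set $q=0$ outside $A$. This gives the second claim. Rounding amounts to shifting at most $D$ of the $U_j$ by at most $\delta/D$ each, which gives the third. ∎

### Proof of Theorem 1

**Upper bounds.** Use Proposition 1 and (2). For fixed designs take $J=J_0$; the bound is trivial if $d$ is too small to define $J_0$. For random designs take $J=\max\{J_0,\lceil\log_2(nd)/(2s+p)\rceil\}$. Then $2^{-Js}\le(nd)^{-s/(2s+p)}$ and

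$$R/\sqrt{nd}\le CL\big((nd)^{-2s/(2s+p)}+n^{-1/2}d^{-s/p}\big),$$

as required.

Each lower bound below uses a class from Lemma 2 that depends on $(n,d)$. The disjoint union of these countably many sample spaces carries one class that serves for all $(n,d)$. The last part of Lemma 2 gives the statement about $Pg=1$.

**Fixed designs.** Let $\mathcal Z=\{\pm1\}^N$ with $N=d+2$. For some $i$, the convex hulls of $m(\{x_i=1\})$ and $m(\{x_i=-1\})$ meet. Otherwise there would be affine functions $u_i$ on $\mathbb R^d$ with $x_iu_i(m(x))>0$ for all $x$. They satisfy a nontrivial relation $\sum_i\lambda_iu_i=0$, which fails at a point $x$ with $x_i\lambda_i=|\lambda_i|$ for all $i$.

Hence there are laws $P^\pm$ on $\{x_i=\pm1\}$ with equal moments. Take $P=(P^++P^-)/2$. The constant link and the link proportional to $e^{\tau_0x_i}$ give identical data. The corresponding target means of $x_i$ are $0$ and $\tanh\tau_0$. Thus (T) gives $\mathcal E_{\rm fix}\ge cd^{-s/p}$. The term $n^{-1/2}$ follows from the next step, since $\mathcal E_{\rm fix}\ge\mathcal E_{\rm ran}$.

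**Random designs: the first two terms.** We combine Lemma 3 with the direct-sum argument of Bar-Yossef et al. (2004).

Let $\sigma=1/(10\sqrt n)$, let $\kappa\ge1$ be an integer, and put $N=\lceil C_1\kappa^2DL\rceil$ for a large constant $C_1$. For $k\in\{0,\dots,\kappa\}^N$, let $Q_k$ be the product law on $\{\pm1\}^N$ with means $\sigma k_j$. We use the constant link and the links

$$g_i\propto\frac{1+\kappa\sigma x_i}{1+\sigma x_i}.$$

Lemma 2 supplies them if $\kappa\sigma\le1/2$ and $2(\kappa-1)\sigma\le c_0N^{-s/p}$. For small $c$, both conditions hold with

$$\kappa=\max\big\{1,\ \lfloor c\sqrt n\,(ndL)^{-s/(2s+p)}\rfloor\big\}.$$

Draw $i$ uniformly and set $k_i=\kappa H$. For $j\ne i$, set $k_j=e_j+b_j$, with independent $e_j$ uniform on $\{0,\dots,\kappa-1\}$ and fair bits $b_j$. Let $k^1,\dots,k^T$ be independent copies of $k$, drawn from its unconditional law. Take

$$Q\propto Q_k+\eta\sum_{j\le T}U_jQ_{k^j},\qquad T=100D,\quad\eta=\frac1{1000nT}.$$

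The link is constant if $H=0$ and is $g_i$ if $H=1$. The task $f=(1+x_i)/2$, $t=1/2+\kappa\sigma/4$ has gap $\kappa\sigma/8$.

Delete the contamination from the source. This changes the law of the sample by at most $2n\eta T$ in total variation, and makes the sample independent of the $U_j$. Then apply Lemma 3, with $\delta=0.01$, to $v_0=Q_k\bar m$. The total change is below $0.03$.

Fix the seed and $k^1,\dots,k^T$. The data now reduce to $i$, a function $q$ of $k$ with at most $e^{CDL}$ values, and the sample columns $X_1,\dots,X_N$. Column $X_j$ consists of $n$ independent signs, with mean $\sigma k_j$ if $j\ne i$ and mean $\sigma H$ if $j=i$. By Pinsker's inequality, changing such a mean by $\sigma$ moves the law of the column by at most $0.1$ in total variation.

Let $W_j$ reveal $e_j$, and also reveal $b_j$ with independent probability $1/2$. Given $e_j$, the two possible laws of $X_j$ share a common component of mass $1/2$. So $X_j$ can be simulated from $W_j$, and we may give the learner $W_{-i}$ in place of $X_{-i}$.

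Let $\Gamma_{i,l}$ be the law of $(q,W_{-i})$ when $k_i=l$. Consider the auxiliary law under which $k_j=e_j+b_j$ for all $j$, including $i$. The bits are independent given $W$, so the conditional mutual informations satisfy $\sum_iI(b_i;q\mid W)\le CDL$. Conditioning on $b_i$ being hidden, and applying Pinsker's inequality and then Cauchy–Schwarz, gives

$$I(b_i;q\mid W)\ge\frac1{4\kappa}\sum_{l<\kappa}\mathrm{TV}(\Gamma_{i,l},\Gamma_{i,l+1})^2\ge\frac{\mathrm{TV}(\Gamma_{i,0},\Gamma_{i,\kappa})^2}{4\kappa^2}.$$

For large $C_1$, the average over $i$ of $\mathrm{TV}(\Gamma_{i,0},\Gamma_{i,\kappa})$ is at most $0.1$. Column $X_i$ adds at most $0.1$. Every test in the original experiment therefore errs with probability at least $0.4-0.03$. By (T),

$$\mathcal E_{\rm ran}\ge c\big(n^{-1/2}+(ndL)^{-s/(2s+p)}\big).\tag{6}$$

**Random designs: the third term.** If $s\le p/2$, the third term of $r$ is at most the larger of the other two. Assume then $s>p/2$. We place the source in a thin slab on which two links are nearly proportional, and show that no design can resolve most such slabs.

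Put $\Lambda=9\log(100nD)$ and $N=\lceil500\Lambda D\rceil$, and let $0<\gamma\le1$. Generate a *block* $x=(x',x_3)\in\mathbb R^3$ as follows. Draw a plane $(a,b)$ uniformly from $[0,1]^2\times[-6,6]$, a point $x'$ uniformly from $[0,1]^2$, and a fair sign $y$. Then set

$$x_3=a\cdot x'+b+\gamma y.$$

Let $\nu$ be the law of $N$ independent blocks, on $\mathcal Z=([0,1]^2\times[-9,9])^N$. For $h=(i,a,b)$, let $\nu_h$ be their law given that block $i$ has plane $(a,b)$. Let $y_h(z)$ be the sign of $x_{i3}-a\cdot x_i'-b$.

Draw $h$ uniformly, then atoms $z_1,\dots,z_n$ i.i.d. from $\nu_h$. Put $\mathbf y=(y_h(z_l))_{l\le n}$. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto $\{(\langle\beta,\bar m(z_l)\rangle)_l:\beta\in\mathbb R^D\}$.

**Lemma 4.** *For every measurable $m$, with probability at least $0.3$, we have $\|\Pi\mathbf y\|^2\le C(N+n\gamma^2)$.*

*Proof.* We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). It implies that a sum of independent $r\times r$ matrices between $0$ and $I/k$, with total mean $I$, dominates $\frac34I$ except with probability $re^{-k/32}$.

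Let $0\preceq Y_j\preceq I$ be independent matrices of size at most $D$. Add $k=\lceil32\log(100nD)\rceil$ copies of $I$ and normalize the mean. The bound then gives, with probability at least $1-1/(100n)$,

$$\sum_jY_j\succeq\tfrac34\,\mathbb E\sum_jY_j-\Lambda I.\tag{7}$$

*Step 1: removing heavy tails.* Put $t_0=n/(8\Lambda)$. As in the leverage reweighting of Cohen et al. (2015), we construct $\lambda:\mathcal Z\to[0,1]$ with

$$\lambda\,\bar m\bar m^\top\preceq t_0\Sigma,\qquad\Sigma:=\nu[\lambda\,\bar m\bar m^\top],\qquad\nu(\lambda<1)\le2D/t_0.$$

Start with $\lambda_0=\min(1,K/\|\bar m\|^2)$, where $K$ is so large that $\nu(\lambda_0<1)\le D/t_0$. Using pseudo-inverses, define

$$\Sigma_k=\nu[\lambda_k\bar m\bar m^\top],\qquad l_k=\bar m^\top\Sigma_k^+\bar m,\qquad\lambda_{k+1}=\min(\lambda_0,t_0/l_k).$$

The $\Sigma_k$ have a common range, which contains $\bar m$ almost surely. By induction the $\lambda_k$ decrease. On the set $\{\lambda_{k+1}<\lambda_0\}$ we have $\lambda_kl_k\ge t_0$, whereas $\nu[\lambda_kl_k]\le D$. These increasing sets thus have mass at most $D/t_0$. Also $\lambda_{k+1}\bar m\bar m^\top\preceq t_0\Sigma_k$ almost surely. Take $\lambda=\lim\lambda_k$, set to zero on the exceptional null set.

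On the range of $\Sigma$, put $\psi=\Sigma^{-1/2}\sqrt\lambda\,\bar m$. Then $\nu[\psi\psi^\top]=I$ and $\|\psi\|^2\le t_0$.

*Step 2: most slabs preserve the Gram matrix.* This step is analogous to the bound on random access codes of Nayak (1999). Let $Y_i$ be the spectral projection of $\mathbb E[\psi\psi^\top\mid\text{plane of block }i]$ onto its eigenvalues below $1/2$. The $Y_i$ are independent. Put $Y=\sum_iY_i$ and $\chi=\operatorname{tr}\mathbb EY$.

By construction, $\mathbb E[\psi^\top Y\psi]\le\chi/2$. On the other hand, (7) and the bound $\psi^\top(\mathbb EY)\psi\le t_0\chi$ give

$$\mathbb E[\psi^\top Y\psi]\ge\tfrac34\Big(1-\frac{t_0}{100n}\Big)\chi-\Lambda D.$$

Hence $\chi\le5\Lambda D\le N/100$. So $\nu_h[\psi\psi^\top]\succeq I/2$ with probability at least $0.99$ over $h$. For such $h$, apply (7) to the matrices $\psi(z_l)\psi(z_l)^\top/t_0$. With probability at least $0.99$,

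$$\sum_l\psi(z_l)\psi(z_l)^\top\succeq\tfrac n4I.\tag{8}$$

*Step 3: the signal is small.* We use the smoothing of the Radon transform in $\mathbb R^3$. Hatami et al. (2020) prove a related discrepancy bound for discrete halfspaces. For bounded, compactly supported $u$, let

$$\mathsf Tu(a,b)=\tfrac12\int\big[u(x',a\cdot x'+b+\gamma)-u(x',a\cdot x'+b-\gamma)\big]\,dx'.$$

Its Fourier transform in $b$ has modulus $|\sin(\gamma\xi)\,\hat u(-\xi a,\xi)|$. The substitution $a\mapsto-\xi a$ has Jacobian $\xi^2$, and $\sin^2(\gamma\xi)\le\gamma^2\xi^2$. Plancherel's theorem therefore gives

$$\|\mathsf Tu\|_{L^2(\mathbb R^3)}\le2\pi\gamma\,\|u\|_{L^2(\mathbb R^3)}.\tag{9}$$

Put $\psi^\circ=\psi\mathbf 1\{\lambda=1\}$ and $\psi_i(x)=\mathbb E_\nu[\psi^\circ\mid x_i=x]-\nu\psi^\circ$. Independence of the blocks gives $\sum_i\mathbb E\|\psi_i(x_i)\|^2\le D$ and $\nu_h[y_h\psi^\circ]=\mathsf T\psi_i(a,b)$.

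When $|b|\le2$, this integral uses only the box $[0,1]^2\times[-3,5]$, on which a block has density exactly $1/12$. Apply (9) to each coordinate of $\psi_i$ restricted to the box, and average over $i$:

$$\mathbb E_h\big[\mathbf 1\{|b|\le2\}\,\|\nu_h[y_h\psi^\circ]\|^2\big]\le4\pi^2\gamma^2D/N.\tag{10}$$

*Step 4: conclusion.* For $u=\langle\beta,\bar m\rangle$ we have $\sqrt\lambda\,u=\langle\Sigma^{1/2}\beta,\psi\rangle$. So (8) implies $\sum_lu(z_l)^2\ge\frac n4\|\Sigma^{1/2}\beta\|^2$. Split $\sum_l\mathbf y_lu(z_l)$ according to whether $\lambda(z_l)=1$, and apply Cauchy–Schwarz to each part. On the event (8), this gives

$$\|\Pi\mathbf y\|^2\le\frac8n\Big\|\sum_l\mathbf y_l\psi^\circ(z_l)\Big\|^2+2\,\#\{l:\lambda(z_l)<1\}.$$

Multiplied by $\mathbf 1\{|b|\le2\}$, the right side has mean at most $8D+Cn\gamma^2+32\Lambda D$, by (10) and Step 1. Finally, $|b|\le2$ has probability $1/3$ and (8) fails with probability at most $0.02$. Markov's inequality, at level $0.01$, finishes the proof. ∎

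We now define the prior. Let $\tau=c_0(2N)^{-s/p}/9$. Lemma 2 supplies, for every $h$, the links

$$g_0\propto e^{\tau a_2x_{i2}},\qquad g_1\propto e^{\tau(x_{i3}-a_1x_{i1})}.$$

On the support of $\nu_h$ we have $g_1/g_0\propto1+\varepsilon y_h$, where $\varepsilon=\tanh(\tau\gamma)$. Choose $\gamma=c_1(\tau\sqrt n\,\Lambda)^{-1/2}$ for a small constant $c_1$. We show that $\mathcal E_{\rm ran}\ge c\tau\gamma$. This suffices, because

$$\tau\gamma\ge cL^{-(p+s)/(2p)}\,n^{-1/4}d^{-s/(2p)}.$$

By (6), we may assume $\tau\sqrt n\ge1$ and $\varepsilon\ge240/\sqrt n$. In particular $\gamma\le1$. Since $s>p/2$, we have $\tau^2N\le1$, and hence

$$\varepsilon^2\Lambda(N+n\gamma^2)\le c_1^2\tau N/\sqrt n+c_1^4\le2c_1^2.\tag{11}$$

Draw weights $\omega\sim\mathcal N(\mathbf 1,I_n/\Lambda)$. They lie in $[1/2,3/2]^n$ with probability at least $0.99$; otherwise use the weights $\mathbf 1$. Take the source

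$$P_\omega\propto\sum_l\omega_l\,\delta_{z_l}/g_0(z_l)$$

and the link $g_H$.

The target mean of $y_h$ is $u=\langle\omega,\mathbf y\rangle/\langle\omega,\mathbf 1\rangle$ if $H=0$, and $(u+\varepsilon)/(1+\varepsilon u)$ if $H=1$. By Chebyshev's inequality, $|u|\le30/\sqrt n\le\varepsilon/8$ with probability at least $0.99$. So the task $f=(1+y_h)/2$, $t=1/2+\varepsilon/4$ has gap $\varepsilon/8$.

Fix the seed. Reveal $h$ and the atoms, and suppose the event of Lemma 4 holds. With $\mathsf Y=\operatorname{diag}(\mathbf y)$, put

$$\omega'=(I-E)\omega,\qquad E=\varepsilon(I+\varepsilon\mathsf Y)^{-1}\Pi\mathsf Y.$$

Then

$$(I+\varepsilon\mathsf Y)\omega'=\omega+\varepsilon(I-\Pi)\mathsf Y\omega.$$

The last term is orthogonal to every coordinate of $\bar m$ evaluated on the atoms. So when both weight vectors lie in the cube, $(P_\omega,g_0)$ and $(P_{\omega'},g_1)$ have *exactly the same moments*. Their sources have $\chi^2$ divergence at most $C\|E\omega\|^2/n$, so their samples are within $C\|E\omega\|$ in total variation.

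It remains to compare the laws of $\omega$ and $\omega'$. We have $\|E\|_{\rm op}\le2\varepsilon$, $\|E\|_{\rm HS}^2\le4\varepsilon^2D$ and $\|E\mathbf 1\|\le2\varepsilon\|\Pi\mathbf y\|$. The formula for the divergence between Gaussians, Lemma 4 and (11) give

$$\mathrm{KL}(\omega'\,\|\,\omega)+\mathbb E\|E\omega\|^2\le C\varepsilon^2\big(\Lambda\|\Pi\mathbf y\|^2+D\big)\le Cc_1^2.$$

The data under the two hypotheses are therefore within $0.02+Cc_1\le1/2$ in total variation. Every test errs with probability at least $0.3/4>1/20$, and (T) concludes the proof. ∎

### Proof of Theorem 2

**Sufficiency.** The series defining $m(z)$ converges almost surely for each $z$; set it to zero otherwise. The variable $\langle m(z),m(z')\rangle$ has mean $\langle\varphi(z),\varphi(z')\rangle$ and variance at most $2/d$.

Put $e=\hat w-w$, so that $|e|\le B$. The criterion at $w$ has mean square at most $2B^2/n$. Hence $\mathbb E\|P_n[em]\|\le Cn^{-1/2}$. Moreover,

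$$\|P_n[e\varphi]\|^2\le\|P_n[em]\|^2+\frac{B^2}{n^2}\sum_{i,j}\big|\langle m(Z_i),m(Z_j)\rangle-\langle\varphi(Z_i),\varphi(Z_j)\rangle\big|.$$

By (1), $\|e\|_n^2\le2B\varepsilon+2R\|P_n[e\varphi]\|$. This proves (3), and (2) gives sufficiency in (ii).

If $\mathcal G$ is totally bounded, a rescaled finite $\varepsilon$-net provides a finite-dimensional $\varphi$. The same argument with $m=\varphi$ gives sufficiency in (i).

**Setup for necessity.** Fix $\varepsilon\in(0,1)$ and $g_0\in\mathcal G$. Choose $n,d$, a design and a learner with worst-case risk below $\varepsilon/(200B)$.

A *configuration* consists of a link $g_1\in\mathcal G$, a level $u$, and finitely supported laws $P^\pm$, such that $h=g_1/g_0$ satisfies $\pm(h-u)\ge\varepsilon$ on the support of $P^\pm$. Define probability laws

$$Q_0\propto\frac{P^++P^-}{|h-u|},\qquad Q_1\propto hQ_0.$$

Then $Q_0h=u$, and consequently

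$$Q_1-Q_0=\kappa(P^+-P^-)\quad\text{for some }\kappa\in[\varepsilon/(2B),1].$$

The pairs $(Q_0,g_0)$ and $(Q_1,g_1)$ have a common source $P$. We use the task $f=\mathbf 1\{h>u\}$, $t=Q_0f+\kappa/2$.

**Necessity in (i).** Let $\mathcal Z_0\subset\mathcal Z$ be finite. Choose a maximal-volume basis $(\bar m(z_j))_j$ among the vectors $\bar m(\mathcal Z_0)$. Using coordinates in this basis, partition $\mathcal Z_0$ into at most $(3/\eta)^D$ cells of side $\eta$.

Suppose $z,z'$ share a cell and $h(z)-h(z')\ge2\varepsilon$ for some $h\in\mathcal G/g_0$. Write $\bar m(z)-\bar m(z')=\sum_jc_j\bar m(z_j)$ with $|c_j|\le\eta$. For the configuration $P^+=\delta_z$, $P^-=\delta_{z'}$, the positive measures

$$Q_0+\eta\sum_j\delta_{z_j}\qquad\text{and}\qquad Q_1+\sum_j(\eta-\kappa c_j)\delta_{z_j}$$

give $\bar m$ the same integral. Normalize them and use them as targets, with links $g_0$ and $g_1$. For $\eta$ small in terms of $n,d,\varepsilon,B$, the samples are within $1/2$ in total variation and the gap is at least $\varepsilon/(8B)$. This contradicts (T).

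So every $h$ oscillates by at most $2\varepsilon$ on each cell. The size of a subfamily of $\mathcal G/g_0$ that is more than $5\varepsilon$-separated on $\mathcal Z_0$ is then bounded independently of $\mathcal Z_0$. Any finite family so separated on $\mathcal Z$ is so separated on some finite set. Hence $\mathcal G$ is totally bounded.

**Necessity in (ii).** *Step 1: a distinguishing set.* We claim that there is $\beta\in(0,1)$, depending only on $n,d,\varepsilon,B$, with the following property. For every finitely supported prior on configurations, some set $A$ satisfies

$$\mathbb E|P^+(A)-P^-(A)|\ge\beta.\tag{12}$$

Draw a configuration, the bit $H$, and atoms $z_1,\dots,z_K$ i.i.d. from $Q_H$. Independently draw $z'_1,\dots,z'_T$ from the unconditional law of $z_1$, with $T=100KD$. Use the link $g_H$ and the target

$$Q\propto\sum_{l\le K}\delta_{z_l}+\frac1T\sum_{j\le T}U_j\delta_{z'_j}.$$

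For $K$ large in terms of $n,\varepsilon,B$, this prior has gap $\varepsilon/(8B)$. We make three changes to the experiment, at a total cost of at most $0.04$ in total variation.

First, delete the contamination from the source. This costs at most $nB/K$.

Second, replace each $\bar m(z_l)$ in the moments by $q(\bar m(z_l))$, using Lemma 3 with $\eta=1/T$ and $\delta=1/(100K)$. This costs at most $0.02$.

Third, let the sample be the atoms at $n$ distinct uniformly chosen indices, with these atoms i.i.d. from $P$ and the others i.i.d. from $Q_H$. To bound the cost, put $\varrho=dP/dQ_H\in[1/B,B]$. On distinct indices, the density of the old law with respect to the new one is

$$K(K-1)\cdots(K-n+1)\Big/\Big(\sum_l\varrho(z_l)\Big)^n.$$

Under the new law, this tends to one in probability as $K\to\infty$, uniformly over configurations. So the cost tends to zero.

In the resulting experiment, only the rounded values of the unsampled atoms depend on $H$. The total variation between the hypotheses is thus at most

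$$K\,\mathbb E\sum_A|P^+(A)-P^-(A)|,$$

where $A$ runs over the level sets of $q\circ\bar m$. By (T), this quantity exceeds $1/2$. The level sets are independent of the configuration, and Lemma 3 bounds their number. Some realization of one of them therefore satisfies (12).

*Step 2: a kernel with a margin.* We use the duality between weak correlation and margin (Feldman, 2008; Daniely and Feldman, 2019). Let $\mathcal Z_0$ be finite. By (12) and the minimax theorem, one random set $A\subset\mathcal Z_0$ satisfies $\mathbb E_A|P^+(A)-P^-(A)|\ge\beta$ for every configuration supported in $\mathcal Z_0$. The positive semidefinite kernel $k(z,z')=\mathbb P(z,z'\in A)$ takes values in $[0,1]$, and

$$\iint k\,d(P^+-P^-)^{\otimes2}\ge\beta^2.$$

By Tychonoff's theorem, these kernels have a pointwise cluster point as $\mathcal Z_0$ increases. Its feature map $\Phi$ takes values in a Hilbert unit ball, and $\|P^+\Phi-P^-\Phi\|\ge\beta$ for all configurations.

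For each $h\in\mathcal G/g_0$ and each level $u$, the convex hulls of $\Phi(\{h\ge u+\varepsilon\})$ and $\Phi(\{h\le u-\varepsilon\})$ are thus at distance at least $\beta$. So there are $\|e_u\|\le1$ and $|t_u|\le1$ such that $\langle e_u,\Phi\rangle-t_u$ is at least $\beta/2$ on the first set and at most $-\beta/2$ on the second. If either set is empty, take $e_u=0$ and $t_u=\pm1$.

*Step 3: uniform approximation.* Fix a polynomial $F$ mapping $[-2,2]$ into $[0,1]$ that is within $\varepsilon/B$ of $\mathbf 1\{x>0\}$ for $\beta/2\le|x|\le2$. The function

$$\varepsilon\sum_{j=1}^{\lceil B/\varepsilon\rceil}F\big(\langle e_{j\varepsilon},\Phi\rangle-t_{j\varepsilon}\big)$$

is uniformly within $5\varepsilon$ of $h$. Indeed, discretizing $h$ costs $\varepsilon$, the at most two levels closer than $\varepsilon$ to $h(z)$ cost $2\varepsilon$, and the remaining levels cost $2\varepsilon$.

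This function is a linear form in $\bigoplus_{j\le\deg F}\Phi^{\otimes j}$, with norm bounded independently of $h$. Multiplying by $g_0$ and rescaling gives (1) with accuracy $\varepsilon'=5B\varepsilon$, except that the feature map may be nonmeasurable and its Hilbert space nonseparable.

*Step 4: measurability.* Let $g^1,g^2,\dots$ be the countable subclass of Assumption 3, with coefficient vectors $a_1,a_2,\dots$. In their closed span, which is separable, let $\varphi^{(k)}(z)$ be the least-norm $x$ satisfying $|\langle a_j,x\rangle-g^j(z)|\le\varepsilon'$ for all $j\le k$.

The projection of the original feature vector is feasible, so $\|\varphi^{(k)}(z)\|\le1$. Each $\varphi^{(k)}(z)$ is a Borel function of $(g^j(z))_{j\le k}$. As $k\to\infty$, these points converge to the least-norm point $\varphi(z)$ of the intersection of the nested feasible sets.

Thus $\varphi$ is measurable and (1) holds for every $g^j$. For a pointwise limit of the $g^j$, take a weak cluster point of the corresponding $a_j$. Since $\varepsilon$ was arbitrary, $\mathcal G$ is kernel-approximable. ∎
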